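# The key group problem in linear-quadratic network games with bounded strategies and a common shock

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the removal of $k$ players from an undirected linear-quadratic network game with strategic complements and bounded strategies, under the usual spectral condition. All players share one random ability $X\ge0$ with finite positive mean, while their bounds may differ. The aim is to maximize the expected reduction of the equilibrium aggregate. We prove that this objective is submodular for every such game if and only if $q(t)=t^{-2}E[X\,1_{\{X\le t\}}]$ is nonincreasing. The number $\kappa=\inf_{s>0}\,q(s)/\sup_{t\ge s}q(t)$ determines the approximability up to an absolute constant. Given certain one-dimensional integrals of the law, a greedy algorithm attains the ratio $(1-1/e)\kappa$, whereas any ratio above $C_0\kappa$ is NP-hard. If the ability is deterministic, or if the abilities are independent copies of a bounded variable, even the ratio $n^{-\varepsilon}$ is NP-hard for every $\varepsilon<1/5$, where $n$ is the number of players.

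**KEYWORDS**

Network games; Nash equilibrium; key group; submodularity; hardness of approximation

## 1. Introduction

In the network games of Ballester et al. [2], the effort of each agent raises the marginal utility of her neighbors. A planner who wants to lower the total effort, for instance in a network of delinquents [3, 10], may remove some agents. The best single choice is called the key player, and the best choice of $k$ agents is called the key group.

When strategies are unbounded, the effect of removing a group has a closed form [3, 17, 18]. It was shown in [3] that the key group problem is NP-hard but has a submodular objective. The greedy algorithm therefore obtains a fraction $1-1/e$ of the optimal reduction. These arguments need an interior equilibrium. The equilibria of games with bounded strategies were analyzed in [4].

Passacantando and Raciti [16] combine upper bounds with a scalar random shock that hits all players at once. They compute numerically the player whose removal minimizes the expected aggregate, and in all their experiments the players have the same random ability. Their model suggests a question that, to our knowledge, has not been considered: *for which laws of the common shock can a good key group still be found efficiently?*

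We answer this question for players with a common ability $X\ge0$ of finite positive mean and with arbitrary bounds. The answer depends only on the function

$$q(t)=t^{-2}E[X\,1_{\{X\le t\}}].$$

The objective is submodular for every game exactly when $q$ is nonincreasing (Theorem 3.4). For a general law, a number $\kappa\in[0,1]$ measures how close $q$ is to being nonincreasing. The ratio $(1-1/e)\kappa$ can be attained, given access to integrals of the law (Theorem 3.5). Ratios above $C_0\kappa$ are NP-hard, where $C_0$ is a large absolute constant that we do not optimize (Theorem 4.1).

For example, a gamma-distributed ability admits the ratio $1-1/e$ if the shape parameter is at most one. For any larger shape parameter, some inverse polynomial ratio is already NP-hard. The same is true for a deterministic ability, so the guarantee of [3] does not survive the introduction of bounds alone.

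Randomness is known to produce submodularity in threshold models of influence [8, 13], and this has been applied to economic networks in [9]. There, each node has its own independent threshold. Our setting behaves differently. One common uniform ability on $[0,1]$ gives the ratio $1-1/e$, while independent uniform abilities leave the problem inapproximable (Theorem 4.5). The equilibrium equation also coincides with the clearing equation of Eisenberg and Noe [7]. For the related problem of allocating bailouts under random shocks, [15] obtains ratios that deteriorate as the largest row sum of the interaction matrix approaches one. Our ratio does not depend on the network or on the strength of the interactions.

The main tool is a property of the KKT multipliers. The aggregate is in general neither submodular nor supermodular in the removed set. We show that the total shadow value of the bounds is always supermodular (Theorem 3.2), and that the expected reduction is an integral transform of the loss in this shadow value.

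Section 2 describes the model and collects standard properties of the equilibrium. Section 3 contains the characterization of submodularity and the algorithm. Section 4 proves the hardness results. Section 5 applies the theory to some common laws and to the test network of [16].

## 2. Network games

### 2.1. Notation and game formulation

Let $G$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$. Player $i$ chooses $a_i\in[0,\ell_i]$ and receives

$$u_i(a)=-\tfrac12a_i^2+\alpha_ia_i+\phi\sum_{j=1}^n g_{ij}a_ia_j ,$$

where $\phi>0$ and $\alpha_i\ge0$ is her *ability*. We always assume $\phi\rho(G)<1$, where $\rho$ denotes the spectral radius. Put

$$W=\phi G,\qquad M=I-W,\qquad b=M^{-1}\mathbf 1 .$$

Subscripts that are sets denote subvectors and submatrices. For every set $U$ we have $M_{UU}^{-1}=\sum_{j\ge0}(W_{UU})^j\ge0$. In particular,

$$0\le e\le We\quad\Longrightarrow\quad e=0. \tag{1}$$

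The game has a unique Nash equilibrium $a=a(\alpha,\ell)$, which maximizes the potential $\alpha^\top a-\frac12a^\top Ma$ over $0\le a\le\ell$ (see [12, 16]). It satisfies, componentwise,

$$a=\min\{\ell,\ \alpha+Wa\}. \tag{2}$$

The multiplier vector of the upper bounds is $\mu=\alpha-Ma\ge0$. It follows that $a\le M^{-1}\alpha$. We write $U=\{i:a_i<\ell_i\}$ and let $C$ be the complement of $U$. Then $\mu_U=0$ and

$$a_C=\ell_C,\qquad a_U=M_{UU}^{-1}(\alpha_U+W_{UC}\ell_C). \tag{3}$$

### 2.2. Dependence of the equilibrium on the data

Let $V(x,\ell)$ be the maximum of the potential when $\alpha=x\mathbf 1$. The following facts are standard (compare [7]). We include their short proofs.

**Lemma 2.1.**

*(a) If $y\le\min\{\ell,\alpha+Wy\}$, then $y\le a(\alpha,\ell)$.*

*(b) The map $(\alpha,\ell)\mapsto a(\alpha,\ell)$ is continuous, nondecreasing, concave and positively homogeneous. Every half-line of data splits into finitely many intervals on which $U$ is constant.*

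*(c) We have $\partial_xV=\mathbf 1^\top a$, $\ \partial_{\ell_i}V=\mu_i$ and*

$$2V-x\,\partial_xV=\ell^\top\mu . \tag{4}$$

**Proof.** (a) Put $e=(y-a)^+$. If $e_i>0$, then $i\in U$, so $e_i\le (W(y-a))_i\le(We)_i$. Now (1) gives $e=0$.

(b) Homogeneity is clear from (2). Monotonicity follows by applying (a) to the equilibrium for smaller data. Concavity follows by applying (a) to a convex combination of two equilibria. For two sets of data, (2) gives

$$|a-a'|\le M^{-1}(|\alpha-\alpha'|+|\ell-\ell'|),$$

which proves continuity. A given set $U$ occurs exactly when the vector (3), which is linear in the data, satisfies $a_U<\ell_U$ and $\mu_C\ge0$. These conditions define a convex set of data.

(c) On an interval where $U$ is constant,

$$dV=\mathbf 1^\top a\,dx+\mu^\top da=\mathbf 1^\top a\,dx+\mu^\top d\ell .$$

The formulas extend to the endpoints by continuity. Finally, $2V=x\mathbf 1^\top a+a^\top\mu$ and $a^\top\mu=\ell^\top\mu$. □

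### 2.3. The stochastic key group problem

Fix bounds $L>0$. Removing a set $K$ of players amounts to replacing $L$ by the vector $L^K$ that is zero on $K$ and agrees with $L$ elsewhere. We write $a^K(x)$, $\mu^K(x)$ and $V_K(x)$ for the equilibrium, multipliers and value with data $(x\mathbf 1,L^K)$. The reduction of the aggregate is

$$R_K(x)=\mathbf 1^\top\big(a^\emptyset(x)-a^K(x)\big).$$

Let $X\ge0$ be a random variable with $0<E[X]<\infty$. The *stochastic key group problem* is

$$\max_{|K|\le k}\ \mathcal R(K),\qquad \mathcal R(K)=E[R_K(X)], \tag{5}$$

where $1\le k\le n$. For $k=1$ this is the stochastic key player problem of the experiments in [16], where $X=\beta+\gamma r-p$. An algorithm has *ratio* $\theta$ if it always returns a feasible set whose value is at least $\theta$ times the optimum.

A set function $f$ is *submodular* if

$$f(K\cup\{u\})+f(K\cup\{v\})\ge f(K)+f(K\cup\{u,v\})$$

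for all $K$ and all distinct $u,v\notin K$. If $f$ is also nondecreasing and $f(\emptyset)=0$, then $k$ greedy steps yield at least $(1-1/e)\max_{|K|\le k}f(K)$ [14].

**Definition 2.2.** For $t>0$ and $\tau\ge0$, let

$$q(t)=\frac{E[X\,1_{\{X\le t\}}]}{t^2},\qquad \hat q(t)=\sup_{t'\ge t}q(t'),\qquad \kappa_\tau=\inf_{t>\tau}\frac{q(t)}{\hat q(t)},\qquad\kappa=\kappa_0 .$$

We denote by $\mathcal G_\tau$ the class of games with $L\ge\tau b$.

Thus $\mathcal G_\tau$ consists of the games in which no bound is reached at abilities below $\tau$, and $\mathcal G_0$ contains all games. The function $q$ is right-continuous, and $0<\hat q(t)\le E[X]/t^2$. Moreover, $\kappa_\tau=1$ exactly when $q$ is nonincreasing on $(\tau,\infty)$.

## 3. Submodularity and a greedy algorithm

The quantity $L^\top\mu$ is the rate at which the optimal potential grows when all bounds are relaxed in proportion. We study its decrease when $K$ is removed:

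$$\Lambda_K(x)=L^\top\mu^\emptyset(x)-(L^K)^\top\mu^K(x).$$

Both $R_K$ and $\Lambda_K$ are continuous and piecewise affine in $x$. Their derivatives are understood away from the finitely many breakpoints. Since $a^K(x)\le xb$, the function $\Lambda_K$ vanishes on $[0,\min_iL_i/b_i]$. By (4) we have $\Lambda_K=2(V_\emptyset-V_K)-xR_K$, and therefore

$$\Lambda_K'=R_K-xR_K'=-x^2\,(R_K/x)'. \tag{6}$$

**Lemma 3.1.** *If $K\subseteq K'$, then $0\le\Lambda_K'\le\Lambda_{K'}'$. In particular, $R_K(x)/x$ is nonincreasing in $x$.*

**Proof.** Put $h^K=a^K-x\,(a^K)'$, so that $\Lambda'_K=\mathbf 1^\top(h^\emptyset-h^K)$. By (3),

$$h^K_C=L^K_C,\qquad h^K_U=M_{UU}^{-1}W_{UC}L^K_C . \tag{7}$$

Hence $0\le h^K\le a^K\le L^K$, and $h^K_i=(Wh^K)_i$ whenever $a^K_i<L^K_i$.

Let $e=(h^{K'}-h^K)^+$ and suppose that $e_i>0$. Then $i\notin K'$ and $h_i^K<L_i$, so (7) gives $a^K_i<L_i$. Since $a^{K'}\le a^K$, we also have $a_i^{K'}<L_i$. Both vectors thus satisfy $h_i=(Wh)_i$, and so $e_i\le(We)_i$. By (1), $h^{K'}\le h^K$.

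The same argument gives $h^K\le h^\emptyset$. The last assertion follows from (6). □

**Theorem 3.2.** *For every game and every $x\ge0$, the function $K\mapsto\Lambda_K(x)$ is nondecreasing and submodular.*

**Proof.** Monotonicity follows by integrating Lemma 3.1. For submodularity we may assume $x>0$. Fix $K$ and distinct $u,v\notin K$, and set

$$J(x)=V_K(x)-V_{K\cup\{u\}}(x)-V_{K\cup\{v\}}(x)+V_{K\cup\{u,v\}}(x).$$

By Lemma 2.1(c), $J$ is continuously differentiable and

$$\Lambda_{K\cup\{u\}}+\Lambda_{K\cup\{v\}}-\Lambda_K-\Lambda_{K\cup\{u,v\}}=2J-xJ'=-x^3\,(J/x^2)'.$$

It therefore suffices to show that $J(x)/x^2$ is nonincreasing.

*An integral formula for $J$.* For $y,z\ge0$ and $\lambda>0$, let $\ell(y,z,\lambda)$ be the vector $\lambda L^K$ with its entries $u$ and $v$ replaced by $y$ and $z$. Using the sets $U,C$ of the game with data $(\mathbf 1,\ell(y,z,\lambda))$, define

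$$c(y,z,\lambda)=\begin{cases}W_{uv}+W_{uU}M_{UU}^{-1}W_{Uv}&\text{if }u,v\in C,\\ 0&\text{otherwise.}\end{cases}$$

For fixed $y$ and $\lambda$, we claim that $\partial_z\mu_u=c$ on every open interval where $U$ is constant. If $u\in U$, then $\mu_u=0$ there. If $v\in U$, then (3) does not involve $z$. If $u,v\in C$, the claim follows from (3) and $\mu_u=1-y+(Wa)_u$.

Since $\partial_yV=\mu_u$ and $V(x,\ell)=x^2V(1,\ell/x)$, we obtain

$$\frac{J(x)}{x^2}=\int_0^{\lambda L_u}\!\!\int_0^{\lambda L_v}c(y,z,\lambda)\,dz\,dy,\qquad\lambda=\frac1x. \tag{8}$$

*Monotonicity of the integrand.* Fix $y,z$ and $\lambda<\lambda'$. Let $a,a'$ be the corresponding equilibria, with sets $U,C$ and $U',C'$. Monotonicity and homogeneity give

$$a\le a'\le(\lambda'/\lambda)\,a .$$

Suppose that $u,v\in C$. Their bounds are the same in both games, so the first inequality gives $u,v\in C'$. Every other bound is multiplied by $\lambda'/\lambda$, so the second inequality gives $U\subseteq U'$.

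When $u,v\in C$, the number $c$ is the sum of $\phi^{\text{length}}$ over the walks from $u$ to $v$ whose interior nodes lie in $U$. Hence $c(y,z,\lambda)\le c(y,z,\lambda')$. If $u$ or $v$ lies in $U$, this inequality is trivial.

Both the nonnegative integrand and the domain in (8) thus grow with $\lambda$. □

The inequality $J\ge0$ is an instance of Topkis's theorem on partial optimization of supermodular functions [19]. The additional information needed here is the monotonicity of $J(x)/x^2$. We now pass to expectations.

**Lemma 3.3.** *For every game in $\mathcal G_\tau$,*

$$\mathcal R(K)=\int_\tau^\infty q(t)\,\Lambda_K'(t)\,dt. \tag{9}$$

*If $g$ is nonincreasing on $(\tau,\infty)$ and $0\le g(t)\le E[X]/t^2$, then $K\mapsto\int_\tau^\infty g\,\Lambda_K'\,dt$ is nondecreasing and submodular.*

**Proof.** Since $R_K$ is bounded, (6) gives $R_K(x)=x\int_x^\infty t^{-2}\Lambda_K'(t)\,dt$. Tonelli's theorem yields (9), because $\Lambda_K$ vanishes on $[0,\tau]$.

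The integral involving $g$ is finite, since $\Lambda'_K$ is bounded and vanishes near zero. For $y>0$ let $t(y)=\sup(\{\tau\}\cup\{t>\tau:g(t)>y\})$, which is finite. Writing $g(t)=\int_0^\infty1_{\{g(t)>y\}}\,dy$, we get

$$\int_\tau^\infty g\,\Lambda_K'\,dt=\int_0^\infty\Lambda_K(t(y))\,dy .$$

The conclusion follows from Theorem 3.2. □

**Theorem 3.4.** *Let $\tau\ge0$. The function $\mathcal R$ is submodular for every game in $\mathcal G_\tau$ if and only if $q$ is nonincreasing on $(\tau,\infty)$.*

**Proof.** Sufficiency is Lemma 3.3 with $g=q$. For necessity, put

$$\Psi(t)=E[\min\{1,X/t\}]=\int_t^\infty q(s)\,ds .$$

Since $q$ is right-continuous, it is enough to prove that $\Psi$ is convex on $(\tau,\infty)$.

Consider a path with three nodes and $\phi<1/2$. Give the center the bound $t$, and let the bounds of the two ends tend to infinity. When $i\in\{0,1,2\}$ ends are present, (2) shows that the limiting aggregate is

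$$ix+(1+i\phi)\,t\min\Big\{1,\frac{x}{t\,r_i}\Big\},\qquad r_i=\frac{1-i\phi^2}{1+i\phi}.$$

If $t\,r_2\ge\tau$, the game belongs to $\mathcal G_\tau$ once the bounds of the ends are large. Submodularity for the two ends and dominated convergence then give

$$(1+2\phi)\Psi(tr_2)-2(1+\phi)\Psi(tr_1)+\Psi(t)\ge0\qquad\text{whenever }tr_2\ge\tau. \tag{10}$$

Let $\chi$ be a smooth probability density supported in $[1,1+\varepsilon]$. The smooth function $\psi(t)=\int\Psi(\lambda t)\chi(\lambda)\,d\lambda$ also satisfies (10). For fixed $t>\tau$ and $\phi\to0$,

$$(1+i\phi)\psi(tr_i)=(1+i\phi)\psi(t)-i\phi(1+\phi)\,t\psi'(t)+\tfrac12i^2\phi^2t^2\psi''(t)+O(\phi^3).$$

The terms affine in $i$ cancel in (10), so $\psi''(t)\ge0$. Letting $\varepsilon\to0$ shows that $\Psi$ is convex on $(\tau,\infty)$. □

When $q$ is not monotone, we replace it by $\hat q$ in (9). Optimizing a submodular bound in place of the objective is the sandwich method of [11]. Put

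$$\hat\Psi(t)=\int_t^\infty\hat q(s)\,ds,\qquad F(K)=\int_0^\infty\hat q(t)\,\mathbf 1^\top h^K(t)\,dt .$$

The function $\hat\Psi$ depends only on the law of $X$, and we assume that it can be evaluated. Algorithm 1 computes $F(K)$ exactly by following the equilibrium as the ability grows, as in monotone parametric pivoting [6]. It does not discretize $X$.

**Algorithm 1: Greedy removal**

1. Set $K:=\emptyset$.
2. Repeat $k$ times: add to $K$ a player $i\notin K$ that minimizes $F(K\cup\{i\})$.
3. Return $K$.

*Evaluation of $F(K)$.* Start from $U:=\{1,\dots,n\}\setminus K$, $h:=0$ and $F:=0$. While $U\ne\emptyset$, perform the following steps.

- Solve $M_{UU}z=\mathbf 1$ and set $t:=\min_{i\in U}(L_i-h_i)/z_i$.
- Delete the minimizers from $U$, and compute $h^{\rm new}$ from (7).
- Set $F:=F+\hat\Psi(t)\,\mathbf 1^\top(h^{\rm new}-h)$ and $h:=h^{\rm new}$.

**Theorem 3.5.** *On $\mathcal G_\tau$, Algorithm 1 has ratio $(1-1/e)\kappa_\tau$. In particular, it has ratio $(1-1/e)\kappa$ on all games. It solves at most $2kn^2$ linear systems and evaluates $\hat\Psi$ at most $kn^2$ times.*

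**Proof.** Since $a^K(x)$ is continuous and nondecreasing, the set $U$ shrinks as $x$ grows. Between changes, $a_U^K(x)=h_U+xz$. The evaluation loop therefore visits the at most $n$ jumps of the step function $h^K$. Summing their contributions gives $F(K)$. The operation counts follow, because $F$ is evaluated at most $kn$ times.

Step 2 is the greedy algorithm for

$$\hat{\mathcal R}(K)=F(\emptyset)-F(K)=\int_\tau^\infty\hat q\,\Lambda'_K\,dt .$$

By Lemma 3.3 this function is nondecreasing and submodular. Since $\Lambda_K'\ge0$, we have $\kappa_\tau\hat{\mathcal R}\le\mathcal R\le\hat{\mathcal R}$. If $K$ is the output and $K^*$ solves (5), then

$$\mathcal R(K)\ge\kappa_\tau\hat{\mathcal R}(K)\ge(1-1/e)\kappa_\tau\hat{\mathcal R}(K^*)\ge(1-1/e)\kappa_\tau\mathcal R(K^*).\qquad\square$$

## 4. Hardness of approximation

We now show that the dependence on $\kappa$ in Theorem 3.5 is optimal up to an absolute factor. In this section the law of $X$ is fixed. The input consists of $G$, $k$ and rational $\phi$ and $L$.

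**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for (5) has any of the ratios below, even on games with $\phi\rho(G)\le1/2$:*

*(a) a constant $\theta>C_0\kappa$;*

*(b) $n^{-\varepsilon}$ with $0<\varepsilon<\delta/15$, if $q(s)=O(s^\delta)$ as $s\to0$ for some $\delta\in(0,1]$;*

*(c) $n^{-\varepsilon}$ with $0<\varepsilon<1/5$, if $X$ is bounded away from zero, and in particular if $X$ is deterministic.*

The reduction starts from a small gap in an unbounded game. Players at their bounds act as gates, which react only if the removed group lies on the good side of this gap. Their reaction is then passed on to many other players.

### 4.1. Construction of the game

We use the following gap form of the hardness of independent set in cubic graphs [1, 5]. There is a rational $\varepsilon_0\in(0,1)$ such that, given a cubic graph $\Gamma$ on $N$ nodes and an integer $k$, it is NP-hard to distinguish between these cases:

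- *Yes:* $\Gamma$ has an independent set of size $k$.
- *No:* every independent set of $\Gamma$ has size at most $(1-\varepsilon_0)k$.

The independence number of a cubic graph lies in $[N/4,N/2]$, so we may assume that $k$ does too. By taking disjoint copies, we may also assume that $N$ exceeds any fixed constant.

Fix a rational $\eta\in(0,1/10]$ such that $\omega=\eta^2/(1-3\eta^2)\le\varepsilon_0/72$, and put $\sigma=\omega\varepsilon_0/4$. For a set $D$ of nodes of $\Gamma$, let $z^D$ vanish on $D$ and satisfy

$$z^D_v=1+\omega\sum_{u\sim v}z^D_u\qquad(v\notin D),$$

where $\sim$ denotes adjacency in $\Gamma$. Then $0\le z_v^D\le2$. The sum $Z(D)=\sum_vz_v^D$ counts the walks in $\Gamma-D$ with weight $\omega^{\text{length}}$, so it is nonincreasing in $D$.

If $|D|=k$ and $D$ spans $j$ edges, separating the walks of length zero and one gives

$$Z(D)=N-k+\omega(3N-6k+2j)+\xi,\qquad0\le\xi\le18\omega^2N\le\sigma N .$$

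Set $Z_0=N-k+\omega(3N-6k)+2\sigma N$. Then $0<Z_0\le N\le Z(\emptyset)$. In the No case, every set of $k$ nodes spans at least $\varepsilon_0k\ge\varepsilon_0N/4$ edges. Consequently,

$$\begin{aligned}Z(D)&\le Z_0-\sigma N&&\text{if $D$ is independent and }|D|=k,\\ Z(D)&\ge Z_0&&\text{in the No case, for all }|D|\le k.\end{aligned}\tag{11}$$

Let $T\ge1$ be rational, and let $m$ be a multiple of $N$ with

$$m\ge N^2,\qquad m\ge8T/(\eta^3\sigma). \tag{12}$$

Define

$$\phi=\frac\eta m,\qquad\nu=\Big\lfloor\frac{\eta^2\sigma Nm}{8T}\Big\rfloor,\qquad L_{\rm g}=\eta^3mZ_0,\qquad L_{\rm s}=(1-3\eta^2)\eta m-\frac{L_{\rm g}}N .$$

Note that $0<L_{\rm s}\le\eta m$ and $\eta^2\sigma Nm/(16T)\le\nu\le Nm$. Table 1 lists all players and links of the game, together with auxiliary weights $w_i$. There are $n\le10m^5$ players.

**Table 1.** The game associated with $\Gamma$.

| Type | Number and links | $w_i$ | $L_i$ |
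|---|---|---|---|
| target | one for each node of $\Gamma$ | $m^2$ | $3Tw_i$ |
| connector | $m^2$ for each edge of $\Gamma$, linked to its two targets | $m$ | $3Tw_i$ |
| supplier | $m^2$ for each target, linked to it | $m$ | $L_{\rm s}$ |
| gate | $m^2/N$ in total, each linked to all targets | $Nm$ | $L_{\rm g}$ |
| follower | $\nu$ for each gate, linked to it | $m$ | $3Tw_i$ |
| leaf | $2m^2$ for each supplier and each follower, linked to it | $1$ | $3Tw_i$ |

In the order of the table, $(Gw)_i$ is at most $5m^3$, $2m^2$, $3m^2$, $2Nm^2$, $3m^2$ and $m$. Hence $Gw\le5mw$, and so $Ww\le w/2$. It follows that

$$\phi\rho(G)\le1/2,\qquad b\le2w. \tag{13}$$

For abilities in $[0,T]$ we thus have $a\le2Tw$. Among the players who are not removed, only suppliers and gates can then reach their bounds.

If all suppliers and gates play their bounds, their contribution to $(Wa)_v$ at a target $v$ is

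$$\phi\,(m^2L_{\rm s}+m^2L_{\rm g}/N)=(1-3\eta^2)\eta^2m^2. \tag{14}$$

### 4.2. Analysis of the reduction

Call a set $K$ of at most $k$ players *weak* if the set $D$ of its targets satisfies $Z(D)\ge Z_0$. The empty set is weak. By (11), every feasible set is weak in the No case.

**Lemma 4.2.** *Let $K$ be weak and $\alpha\in[0,T]^n$. Suppose that*

*$(*)$ the leaves outside $K$ of each supplier have total ability at least $m^2$, and so do the connectors outside $K$ of each target.*

*Then every supplier and every gate outside $K$ plays her bound in $a(\alpha,L^K)$.*

**Proof.** Define $y$ to be zero on $K$ and on the followers. For the remaining players, set

- $y_v=\eta^2m^2z_v^D$ at a target $v$;
- $y_i=\alpha_i+\phi(y_u+y_v)$ at a connector of $u$ and $v$;
- $y_i=L_i$ at a supplier or a gate;
- $y_i=\alpha_i$ at a leaf.

Then $0\le y\le L^K$. By Lemma 2.1(a), it suffices to verify $y\le\alpha+Wy$. This is immediate on $K$ and at connectors, followers and leaves. At a supplier, $(*)$ gives $(Wy)_i\ge\phi m^2\ge L_{\rm s}$. At a gate, $(Wy)_i=\eta^3mZ(D)\ge L_{\rm g}$.

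Consider a target $v\notin K$. The terms $\alpha_i$ of its connectors contribute at least $\phi m^2$ to $(Wy)_v$. If no neighbor of $v$ were in $K$, then by (14) the other terms would add up to

$$(1-3\eta^2)\eta^2m^2+\eta^2\sum_{u\sim v}(y_u+y_v)=y_v .$$

Each neighbor in $K$ lowers this sum by at most $\phi Nm$. The total loss is at most $\phi N^2m\le\phi m^2$. Hence $(Wy)_v\ge y_v$. □

**Lemma 4.3.** *Let $c_0=\eta^7\sigma^2/16$.*

*(a) If $|K|\le k$, then $R_K(x)\le4Nm^4x$ for all $x\ge0$.*

*(b) If $K$ is weak, then $R_K(x)\le9Nm^3x$ for all $x\ge1$.*

*(c) If $K$ consists of $k$ targets that are independent in $\Gamma$, then $R_K(x)\ge c_0Nm^4x/T^2$ for $0\le x\le T$.*

**Proof.** Write $d=a^\emptyset(x)-a^K(x)\ge0$.

(a) By (2), $d_i\le(Wd)_i$ for $i\notin K$. For $i\in K$ we have $(Md)_i\le d_i\le xb_i$. Using (13),

$$R_K(x)=b^\top Md\le x\sum_{i\in K}b_i^2\le4Nm^4x .$$

(b) By Lemma 3.1, it suffices to take $x=1$. Condition $(*)$ then holds for both $\emptyset$ and $K$. Hence $d$ vanishes at the suppliers and gates outside $K$.

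By (13), targets and connectors contribute at most $2Nm^2+3Nm^3\le5Nm^3$ to $\mathbf 1^\top d$. Let $d'$ be obtained from $d$ by setting these entries to zero. No follower or leaf is linked to a target or a connector. Therefore $(Md')_i\le0$, except possibly at members of $K$ that are neither targets nor connectors. At those players, $(Md')_i\le b_i\le2Nm$. Thus

$$\mathbf 1^\top d'=b^\top Md'\le4kN^2m^2\le4Nm^3 .$$

(c) By Lemma 3.1, it suffices to take $x=T$. Put $a=a^K(T)$. A connector of $u$ and $v$ plays $T+\phi(a_u+a_v)$. Together with (14), this gives for each target $v\notin K$

$$a_v\le T(1+3\eta m)+(1-3\eta^2)\eta^2m^2+\eta^2\sum_{u\sim v}(a_u+a_v).$$

Since $1+3\eta m\le(1-3\eta^2)m$, we obtain $a_v\le\eta^2m^2+Tm+\omega\sum_{u\sim v}a_u$. Iterating this inequality gives $a_v\le(\eta^2m^2+Tm)z_v^K$. By (11), the sum over all targets satisfies

$$\phi\sum_va_v\le L_{\rm g}-\eta^3\sigma Nm+\eta TN .$$

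Each follower plays at most $2Tm$. The action of a gate is therefore at most

$$L_{\rm g}-\eta^3\sigma Nm+(T+\eta TN)+2\eta\nu T\ \le\ L_{\rm g}-\tfrac12\eta^3\sigma Nm .$$

Here each of the last two terms on the left is at most $\frac14\eta^3\sigma Nm$, by (12) and the choice of $\nu$.

By Lemma 4.2, every gate plays $L_{\rm g}$ in $a^\emptyset(T)$. So $d_i\ge\frac12\eta^3\sigma Nm$ at every gate. Followers and leaves are below their bounds in both equilibria, so $d_i=(Wd)_i$ at these players. Summing over the $2m^4\nu/N$ leaves of the followers, we get

$$R_K(T)\ge\frac{2m^4\nu}N\cdot\phi^2\cdot\frac{\eta^3\sigma Nm}2=\eta^5\sigma\nu m^3\ge\frac{c_0Nm^4}T.\qquad\square$$

**Proof of Theorem 4.1.** Put $C_0=4/c_0$. Take rationals $0<s<t$ with $q(t)>0$. Build the game with $T=t/s$, and multiply all its bounds by $s$. This replaces $R_K(x)$ by $sR_K(x/s)$.

By Lemma 4.3(a) and (b), every weak set satisfies

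$$\mathcal R(K)\le4Nm^4s^2q(s)+9Nm^3E[X].$$

In the Yes case, Lemma 4.3(c) shows that the optimum is at least $c_0Nm^4s^2q(t)$. A weak set then achieves at most the fraction

$$C_0\,\frac{q(s)}{q(t)}+\frac{9E[X]}{c_0\,m\,s^2q(t)} \tag{15}$$

of the optimum.

An algorithm whose ratio exceeds (15) must return a set that is not weak in the Yes case. In the No case no such set exists. Since weakness can be tested by solving one rational linear system, the algorithm distinguishes the two cases. It remains to choose the parameters.

(a) We may assume $\theta\le1$. By the definition of $\kappa$ and the right-continuity of $q$, there are fixed rationals $s<t$ with $C_0q(s)<\theta q(t)$. With $m=N^2$, the quantity (15) is below $\theta$ for large $N$.

(b) Fix an integer $t$ with $q(t)>0$, and take $s=1/N$ and $m=N^3$. Then (15) is $O(N^{-\delta})$, while $n\le10N^{15}$.

(c) Fix $s<t$ with $q(s)=0<q(t)$, and take $m=N^2$. Then (15) is $O(1/m)$, while $n\le10m^5$.

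In each case (12) holds for large $N$, and the game has polynomial size. □

For bounded densities, the results combine into a simple criterion that needs no access to $\hat\Psi$.

**Corollary 4.4.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $X$ have a bounded density. Problem (5) has a polynomial-time algorithm with a positive constant ratio if and only if*

$$\liminf_{t\to0}\ \Pr(X\le t)/t>0 .$$

**Proof.** Let $\bar f$ bound the density. Then

$$\frac1{2\bar f}\Big(\frac{\Pr(X\le t)}t\Big)^2\le q(t)\le\min\Big\{\frac{\Pr(X\le t)}t,\ \frac{\bar f}2,\ \frac{E[X]}{t^2}\Big\}.$$

The lower bound holds because a given mass has the smallest first moment when it is placed next to zero with density $\bar f$.

If the lower limit is zero, then $\liminf_{t\to0}q(t)=0$. Since $\hat q(t)\ge\hat q(1)>0$ for $t\le1$, we get $\kappa=0$, and Theorem 4.1(a) applies.

Otherwise $q$ is bounded below by a positive constant near zero. As $t^2q(t)$ is nondecreasing, $q$ lies between two positive multiples of $\frac12\min\{1,t^{-2}\}$. The latter is the function $q$ of the uniform law on $[0,1]$. By (9), the objectives for the two laws agree up to constant factors. We may therefore run Algorithm 1 for the uniform law. Its function $\hat\Psi$ is piecewise rational, so the running time is polynomial. □

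### 4.3. Independent shocks

The positive results depend on the shock being common to all players.

**Theorem 4.5.** *Let the abilities be independent copies of a fixed bounded variable $X\ge0$ with $E[X]>0$, and let $0<\varepsilon<1/5$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maximizes the expected reduction of the aggregate over $|K|\le k$ with ratio $n^{-\varepsilon}$, even when $\phi\rho(G)\le1/2$.*

**Proof.** After a rational rescaling, assume that $X\le T$ for a fixed rational $T$ and that $\bar x=E[X]\ge2$. Use the game of Table 1 with $m=N^2$.

Let $K$ be weak. Each sum in $(*)$ has at most $3m^2$ terms and mean at least $2m^2$. By Hoeffding's inequality, $(*)$ fails with probability at most $n\exp(-2m^2/(3T^2))$.

Whenever $(*)$ holds, Lemma 4.2 and (13) determine the set $U$. By (3), the aggregate then equals a fixed affine function of $\alpha$. This applies in particular at $\alpha=\bar x\mathbf 1$. On $[0,T]^n$, both this function and the aggregate are bounded by a polynomial in $m$, since $\|M_{UU}^{-1}\|_2\le2$. Hence, uniformly over weak sets,

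$$E[\mathbf 1^\top a(\alpha,L^K)]=\mathbf 1^\top a^K(\bar x)+o(1).$$

For an arbitrary $K$, concavity gives $E[\mathbf 1^\top a(\alpha,L^K)]\le\mathbf 1^\top a^K(\bar x)$.

Recall that $\emptyset$ is weak. By Lemma 4.3, every weak set thus has expected reduction $R_K(\bar x)+o(1)=O(Nm^3)$. An independent set of $k$ targets has expected reduction at least $R_K(\bar x)-o(1)=\Omega(Nm^4)$. We conclude as in Theorem 4.1(c). □

## 5. Examples

### 5.1. Some common laws

Suppose that $X$ has a nonincreasing density $f$ on $(0,\infty)$. Then $q(t)=\int_0^1yf(ty)\,dy$ is nonincreasing, and Algorithm 1 has ratio $1-1/e$ on every game. This covers the exponential law, the half-normal law, uniform laws on intervals starting at zero, and gamma laws with shape at most one.

For a gamma law with shape $1+\delta$, where $\delta>0$, we have $q(s)=O(s^\delta)$. Theorem 4.1(b) then excludes an inverse polynomial ratio. The laws used in the experiments of [16] are bounded away from zero, so they fall under Theorem 4.1(c) when the network and the bounds are arbitrary. On a particular network, however, $\kappa_\tau$ can be much larger than $\kappa$.

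### 5.2. A network with eleven players

Example 5.1 of [16], which uses a network from [2], has two cliques $\{2,\dots,6\}$ and $\{7,\dots,11\}$. Player 1 is linked to players 2, 6, 7 and 11. The data are $\phi=0.2$, $L_i=100$ and $X=9+r$, with $r\in[-5,5]$. Here $\max_ib_i=55/6$, so the game belongs to $\mathcal G_\tau$ with $\tau=120/11$.

If $r$ is uniform, then $q(t)=(1-16/t^2)/20$ on $[4,14]$, and $q$ decreases afterwards. Hence

$$\kappa_\tau=q(\tau)/q(14)=38171/40500>0.94 .$$

Now let $r$ be a standard normal variable truncated to $[-5,5]$, and let $f$ be the density of $X$. On $(4,14)$,

$$t^3q'(t)=t^2f(t)-2E[X\,1_{\{X\le t\}}].$$

On $[\tau,14]$ the first term is decreasing and smaller than $7.7$. The subtracted term is at least $2E[X\,1_{\{X\le9\}}]=9-E|r|\ge8$. Thus $q$ is nonincreasing on $(\tau,\infty)$. By Theorem 3.4, the objective is submodular, although bounds are reached with positive probability.

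Finally, Lemma 2.1(c) gives the expected aggregate under a uniform law from only two equilibria. After the removal of player 2, it equals

$$\frac{V_{\{2\}}(14)-V_{\{2\}}(4)}{10}=\frac1{10}\Big(\frac{95540}{19}-\frac{1232}3\Big)=\frac{131606}{285}=461.7754\ldots$$

Table 4 of [16] reports the approximation $461.773$, obtained with $100{,}000$ subintervals.
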